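# Euclidean Random Matrices in a Strong Magnetic Field: Spectrum, Zero Modes and Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle hops between Poisson points of density $\rho$ in the plane, with a real, even, square integrable amplitude $g$ and the straight-line phases of a uniform field $B$. We determine the averaged density of states, on the energy scale $\sqrt\rho$, as $\rho$ and $B$ tend to infinity. It is governed by $c=16\pi^2\rho/B^2$, and is the semicircle law when $c\to0$. For fixed $c>0$ the limit law has an atom at zero of mass exactly $\max(0,1-|D|/c)$, where $|D|$ is the area on which $g\neq0$. For bounded $g$ we also show that this law is given by a self-consistent problem in zero field, and we find the logarithmic asymptotics of its tails.

## I. Introduction

Scatter points $x_i$ over a square of area $V$ according to a Poisson process of density $\rho$. Fix a real, even, nonzero function $g\in L^2(\mathbb R^2)$ and a field $B>0$, and form the Hermitian matrix

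$$H_{ij}=g(x_i-x_j)\,e^{\frac i2B\,x_i\times x_j}\quad(i\ne j),\qquad H_{ii}=0. \tag{1.1}$$

The phase is the one acquired along the segment joining the two points. A constant diagonal would only shift the spectrum. We ask for the averaged density of states

$$\mu_{\rho,B}=\lim_{V\to\infty}\frac1{\rho V}\,\mathbb E\sum_j\delta_{E_j/\sqrt\rho},$$

where the $E_j$ are the eigenvalues. The limit $V\to\infty$ is always taken first. Throughout,

$$w=g^2,\qquad \sigma^2=\int w,\qquad D=\{g\neq0\}.$$

For $B=0$ these are the Euclidean random matrices of Ref. [1]. They are reviewed in Ref. [2] and treated rigorously in Ref. [3]. The magnetic model was proposed by Zee and Affleck [4], at the end of a paper on zero-field spectral tails. They wrote down a high density series, which they did not sum, and argued that the spectrum collapses to a single energy as $B\to\infty$. One case was already solved. If $g(x)=e^{-B|x|^2/4}$, then $1+H$ is a Gram matrix of lowest Landau level states, whose spectrum follows from the work of Brézin, Gross and Itzykson [5]. There the hopping range shrinks as the field grows. We keep $g$ fixed.

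Matrices with a rapidly oscillating bilinear phase also occur in signal processing. Ryan and Debbah [6] expressed the moments of random Vandermonde matrices as sums over partitions, and showed that the limit law has unbounded support. For the matrices $e^{2\pi imy_jz_k}$ with random $y_j$ and $z_k$, Refs. [7,8] estimate the number of significant singular values and compare them with those of an integral operator. These are the closest results we know.

We will see that the spectrum of (1.1) does not collapse as $B\to\infty$ at fixed density: the phases come to act as if they were independent. At high density the relevant parameter is not the filling factor $2\pi\rho/B$ but

$$c=16\pi^2\rho/B^2 . \tag{1.2}$$

After reviewing the moment expansion, we show in Sec. III that there is a limit law $\mu_c$ for each $c$, with $\mu_0$ the semicircle. In Sec. IV we derive, for bounded $g$, a closed equation for $\mu_c$ in which the field has disappeared. In Sec. V this equation gives the exact fraction of zero modes of $\mu_c$, which has a sharp transition when $D$ has finite area. Finally we compute the tails of $\mu_c$, again for bounded $g$.

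## II. Review of the Moment Expansion

Call $g$ *smooth* if $g\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Expand $\operatorname{tr}H^k$, and record which indices coincide by a partition $P$ of the *sites* $1,\dots,k$ into $|P|$ blocks. For smooth $g$ the $k$th moment converges as $V\to\infty$ to

$$m_k(\rho,B)=\sum_P\rho^{\,d(P)/2}I_P(B),\qquad d(P)=2|P|-2-k, \tag{2.1}$$

$$I_P(B)=\int\prod_{t=1}^kg(x_t-x_{t+1})\;\exp\Big(\frac{iB}2\sum_{t=1}^kx_t\times x_{t+1}\Big).$$

Here $x_{k+1}=x_1$, and $x_t$ depends only on the block of $t$. One block is held at the origin and the others are integrated over the plane.

Integration along a spanning tree gives $|I_P|\le\|g\|_1^{|P|-1}\|g\|_\infty^{k-|P|+1}$. There are at most $k^k$ partitions, so Carleman's condition holds and $\mu_{\rho,B}$ exists. Moreover, the Hoffman–Wielandt inequality gives, in every volume,

$$W_2(\mu^{g},\mu^{g'})\le\|g-g'\|_2, \tag{2.2}$$

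where $W_2$ is the quadratic Wasserstein distance. Thus $\mu_{\rho,B}$ exists for all $g\in L^2$, obeys (2.2), and has second moment $\sigma^2$.

We also need the usual impurity diagrams in momentum space. Given a partition $P$ of $1,\dots,\ell$, put $p_0=p$, attach a momentum $p_t\in\mathbb R^2$ to the line leaving site $t$, and impose

$$\sum_{t\in b}(p_t-p_{t-1})=0\quad\text{for every block }b. \tag{2.3}$$

This expresses $p_{\max b}$ as an integer combination of earlier momenta, and forces $p_\ell=p$. The other $\ell-|P|$ momenta are *free*. Integrating over them, define

$$J_P[\phi](p)=\int\phi(p_1)\cdots\phi(p_{\ell-1}),\qquad |J_P[\phi]|\le\|\phi\|_1^{\ell-|P|}\|\phi\|_\infty^{|P|-1}. \tag{2.4}$$

By Fourier inversion, $\int\phi J_P[\phi]\,dp$ is the integral $I_P(0)$ for the hopping function $\hat\phi(u)=\int\phi(p)e^{-2\pi iu\cdot p}dp$, when $\phi$ is a Schwartz function.

Two blocks *cross* if they contain $i,j$ and $i',j'$ respectively with $i<i'<j<j'$. Merging crossing blocks gives the *components* of $P$, which do not cross each other. Call $P$ *connected* if it has one component, and *irreducible* if $1$ and $\ell$ lie in the same component.

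Every partition is uniquely a concatenation of irreducible pieces. Every irreducible partition is uniquely a connected one, its skeleton, with a possibly empty partition inserted in each gap between consecutive sites. If a gap holds $j$ irreducible pieces, the $j+1$ lines bordering them carry the same momentum, and $J_P$ factorizes accordingly.

Let $T[\phi]$, $S[\phi]$ and $K[\phi]$ be the formal sums of $c^{|P|}J_P[\phi]$ over all, irreducible, and connected partitions of any length $\ell\ge1$. The two decompositions are Dyson's equations

$$T=\frac S{1-\phi S},\qquad S[\phi]=K\Big[\frac{\phi}{1-\phi S[\phi]}\Big]. \tag{2.5}$$

## III. Strong Field Analysis

Call a partition *admissible* if each component consists of sites of one parity. Equivalently, each block is all odd or all even, and no odd block crosses an even block. We show that these are the diagrams that survive.

Write $x_t=(\alpha_t,\beta_t)$. Then

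$$\sum_tx_t\times x_{t+1}=\omega(\alpha,\beta)=\alpha\cdot C\beta,\qquad (C\beta)_t=\beta_{t+1}-\beta_{t-1},$$

with indices mod $k$. The vectors $\alpha,\beta$ range over the space $W\subset\mathbb R^k$ of vectors constant on blocks. Let $r(P)$ be the rank of the skew form $\omega$ on $W$.

**Lemma 1.** *We have $r(P)\ge d(P)$, with equality if and only if $k$ is even and $P$ is admissible.*

*Proof.* Let $W^\omega=\{\alpha:C\alpha\perp W\}$. Its dimension is $k-|P|+\dim(W\cap\ker C)$. The kernel of $C$ is spanned by the constant vector and, for even $k$, the alternating vector. Therefore

$$r(P)=|P|-\dim(W\cap W^\omega)\ \ge\ 2|P|-k-\dim(W\cap\ker C)\ \ge\ d(P).$$

The second inequality is an equality exactly when $k$ is even and each block has one parity. Assume this. The first is an equality exactly when $W^\omega\subset W$.

The space $W^\perp$ is spanned by the vectors $\delta_i-\delta_j$ with $i<j$ in one block. Such a vector is the image under $C$ of the indicator of $\{i+1,i+3,\dots,j-1\}$. Hence $W^\omega$ is spanned by these indicators and $\ker C$. The indicator lies in $W$ exactly when no block of the opposite parity has sites both inside and outside the interval $(i,j)$. ∎

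**Lemma 2.** *Let $g$ be smooth. Then $I_P(B)=O(B^{-r(P)})$ as $B\to\infty$. If $k$ is even and $P$ is admissible, then*

$$(B/4\pi)^{d(P)}I_P(B)\longrightarrow F_P:=\int g\,J_P[g]\,dp.$$

*Proof.* Put $W_0=W\cap W^\omega$ and $r=r(P)$. Extend the vector $(1,\dots,1)$ to a basis of $W_0\cap\mathbb Z^k$, and then by $r$ more vectors to a basis of $W\cap\mathbb Z^k$. Let $\Omega$ be the invertible matrix of $\omega$ on these last vectors. Integration over the last $r$ coordinates of $\beta$ is a Fourier transform of a test function. Rescaling the last $r$ coordinates of $\alpha$ by $B$ and using dominated convergence, we get

$$(B/4\pi)^rI_P\longrightarrow|\det\Omega|^{-1}\int\prod_tg(x_t-x_{t+1}).$$

The integral is over $\alpha,\beta\in W_0$ modulo constants, with the measure normalized by the integer lattice. This proves the first claim.

In the admissible case $W_0=W^\omega\supset\ker C$. Take an integer linear functional on $W\cap\mathbb Z^k$ vanishing on $W_0$, and represent it by $y\in\mathbb Z^k$. Since $y\perp\ker C$, its sums over the odd sites and over the even sites vanish. So $y=C\alpha$ with $\alpha\in\mathbb Z^k$. Since $y\perp W^\omega$, we have $\alpha\in(W^\omega)^\omega=W+\ker C=W$. Thus $\Omega$ maps $\mathbb Z^r$ onto itself, and $|\det\Omega|=1$.

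Now set $p_t=(-1)^t(x_t-x_{t+1})$, so that $p_t-p_{t-1}=-(-1)^t(Cx)_t$. Each block has one parity, so this maps $W_0$ modulo constants injectively into the solutions of (2.3). Both spaces have dimension $k-|P|+1$ in each Cartesian coordinate. The map is therefore bijective, and both it and its inverse preserve integer vectors. As $g$ is even, the limit is $F_P$. ∎

Two facts about admissible partitions will be used repeatedly.

First, the gaps of a skeleton must contain an odd number of sites. Hence an admissible irreducible partition has odd length, and each gap holds an *odd* number of admissible irreducible pieces. Conversely, any skeleton filled in this way is admissible. An admissible partition of $2n$ sites is a concatenation of an even number of pieces. Its lines therefore fall into groups of even size, with one momentum per group. The $2n+1-|P|$ integration variables of $F_P$ belong to different groups, so each carries a factor $w$. This gives

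$$0\le F_P\le\sigma^{2n}\big(\|g\|_\infty^2/\sigma^2\big)^{|P|-n-1}. \tag{3.1}$$

The same grouping shows that $F_P$, and $J_P[g]$ for admissible irreducible $P$, converge absolutely for every bounded $g\in L^2$.

Second, the odd components form a noncrossing partition, and the even components refine its Kreweras complement [9]. A noncrossing partition and its complement have $n+1$ blocks in all. Together they form a *tree partition*, which records the vertices visited in walking around a rooted plane tree with $n$ edges. Its block sizes are the degrees of the tree. So every admissible partition of $2n$ sites refines a tree partition.

**Theorem 1.** *Let $g\in L^2$ be real and even, and let $B\to\infty$.*

*(a) If $\rho$ is fixed, $\mu_{\rho,B}$ converges in $W_2$ to the density of states obtained by giving the entries above the diagonal independent uniform phases. The limit has mean zero and variance $\sigma^2$.*

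*(b) If $\rho\to\infty$ and $16\pi^2\rho/B^2\to c\in[0,\infty)$, then $\mu_{\rho,B}$ converges in $W_2$ to a symmetric law $\mu_c$. The law $\mu_0$ is the semicircle of radius $2\sigma$. For bounded $g$, $\mu_c$ is determined by its moments, and the even ones are*

$$m_{2n}=\sum_{P\ \mathrm{admissible\ on}\ 2n\ \mathrm{sites}}c^{\,|P|-n-1}F_P. \tag{3.2}$$

*(c) If $c=16\pi^2\rho/B^2\to\infty$, then $\mu_{\rho,B}\to\delta_0$ weakly, and for $\varphi\in C_c^1(\mathbb R\setminus\{0\})$,*

$$c\int\varphi(E/\sqrt c)\,d\mu_{\rho,B}\longrightarrow\frac12\int\big[\varphi(g(x))+\varphi(-g(x))\big]dx. \tag{3.3}$$

*Proof.* Take $g$ smooth first.

(a) The terms of (2.1) with $r(P)>0$ vanish in the limit, and the others do not depend on $B$. The condition $r(P)=0$ says that any two blocks are joined by equally many steps in each direction. Averaging over independent phases selects the same terms.

(b) Terms with $d(P)<0$ vanish because $\rho\to\infty$. Write the others as $(16\pi^2\rho/B^2)^{d/2}(B/4\pi)^dI_P$ and apply the two lemmas. This gives (3.2), and the odd moments tend to zero. Carleman's condition follows from (3.1). At $c=0$ only tree partitions remain. Each contributes $\sigma^{2n}$, and they are counted by the Catalan numbers.

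(c) We have

$$c^{1-k/2}m_k(\rho,B)=\sum_Pc^{|P|-k}(B/4\pi)^{d(P)}I_P.$$

Only the partition into singletons can survive. The limit is $\int g^k$ for even $k$ and zero for odd $k$. Hence the image of $E^2d\mu_{\rho,B}$ under $E\mapsto E/\sqrt c$ converges to the symmetrized image of $g^2dx$ under $g$. This gives (3.3). The limit has no atom at zero, so $\int_{|E|\le E_0}E^2d\mu_{\rho,B}\to0$ for each $E_0$. Since the second moment is fixed, $\mu_{\rho,B}\to\delta_0$.

All the convergence statements extend to $L^2$ by (2.2), which $\mu_c$ inherits. For (3.3), note that $|\varphi'(y)|\le\mathrm{const}\,|y|$. Replacing $g$ by $g'$ therefore changes either side by at most $\mathrm{const}\,(\|g\|_2+\|g'\|_2)\|g-g'\|_2$.

For bounded $g$, choose uniformly bounded smooth approximants converging in $L^2$ and almost everywhere. In $F_P$ the factors $w$ of the integration variables converge in $L^1$, and the other factors converge boundedly almost everywhere. By (3.1) each moment stays bounded along the sequence, so (3.2) passes to the limit. ∎

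In regime (c) the states that escape from zero sit at the unscaled energies $\pm(4\pi\rho/B)g(x)$. In zero field the high density spectrum is given by the Fourier transform of the hopping function [1]. Here the function itself takes over that role.

In regime (b), $m_4=2\sigma^4+c\int g^4$. Crossing diagrams first appear in $m_8$, where they contribute $2c\int\hat w^4$. A resummation of noncrossing diagrams therefore cannot give $\mu_c$.

## IV. Relationship between Strong Field and Zero Field

In this section $g$ is bounded and $0<c<\infty$. Let $\Xi$ be a Poisson process of density $c$ in the plane. Put $v_u(p)=g(p)e^{2\pi iu\cdot p}$, and let $A\ge0$ be the operator on $L^2(D)$ with the form

$$\mathfrak a(\varphi,\psi)=\sum_{u\in\Xi}\langle\varphi,v_u\rangle\langle v_u,\psi\rangle$$

on its maximal domain. We abbreviate $\mathfrak a(\psi,\psi)$ to $\mathfrak a[\psi]$. The form is closed. It is almost surely densely defined, because $\mathbb E\,\mathfrak a[f]=c\int w|f|^2$ for nonrandom $f$. The Gram matrix of the $v_u$ is $\hat w(u-u')$, so $A$ is a zero-field Euclidean random matrix written in momentum space.

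Let $M$ be a positive function on $D$ with $M$ and $1/M$ bounded. By stationarity, $\mathbb E(M+A)^{-1}$ commutes with multiplication by every $e^{2\pi iu\cdot p}$. It is therefore itself a multiplication operator, and defines the self-energy $\Sigma_M$:

$$\mathbb E\,(M+A)^{-1}=R_M(p)=\frac1{M(p)+\Sigma_M(p)}.$$

**Theorem 2.** *Let $g\in L^2$ be real, even and bounded, and let $c,s>0$. Exactly one positive function $M$ on $D$, with $M$ and $1/M$ bounded, satisfies*

$$M\,\Sigma_M=c\,s\,w\quad\text{a.e.} \tag{4.1}$$

*It obeys $s\le M\le s+\sigma^2$, and is the uniform limit of the iteration $M_0=s$, $M_{j+1}=csw/\Sigma_{M_j}$. The law $\mu_c$ is determined by*

$$\int\frac s{s+E^2}\,d\mu_c(E)=1-\int_D\frac{s\,w}{M^2+c\,s\,w}\,dp. \tag{4.2}$$

Since $\mu_c$ has unbounded support, its moment series diverges and a formal resummation would not suffice. We will solve (4.1), show that the right side of (4.2) comes from a probability measure, and then identify the moments of that measure.

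**Bounds on the self-energy.** We need complex $M$ as well.

**Lemma 3.** *Suppose $M$ and $1/M$ are bounded and $0\le\arg M\le\theta<\pi$. Put $\gamma=\cos(\theta/2)$. Then $0\le\arg\Sigma_M\le\theta$ and*

$$\frac{\gamma\,cw}{1+\int w/|M|}\le|\Sigma_M|\le\frac{cw}\gamma. \tag{4.3}$$

*Proof.* By the Lax–Milgram theorem, $(M+A)^{-1}$ exists and has norm at most $\|1/M\|_\infty/\gamma$. For nonrandom $h$ let $\psi=(M+A)^{-1}h$, and write $Q[\psi]=\mathbb E(\mathfrak a[\psi]+\int|M||\psi|^2)$. Then

$$\gamma Q[\psi]\le|\langle h,R_Mh\rangle|,\qquad \|h\|^4\le Q[h]\,Q[\psi]\le\mathrm{const}\,\|h\|^2Q[\psi].$$

So $1/R_M$ is bounded, and $f=\mathbb E\psi=R_Mh$ ranges over all of $L^2(D)$.

For random functions with finite $Q$, define

$$\mathfrak b_M(\varphi,\psi)=\mathbb E\Big[\mathfrak a(\varphi,\psi)+\int M\,\overline{(\varphi-\mathbb E\varphi)}\,(\psi-\mathbb E\psi)\Big].$$

Testing the equation for $\psi$ against $\varphi$ gives

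$$\mathfrak b_M(\varphi,\psi)=\langle\mathbb E\varphi,\Sigma_Mf\rangle. \tag{4.4}$$

In particular $\int\Sigma_M|f|^2=\mathfrak b_M[\psi]$, which proves the claim about the argument. Taking also $\varphi=f$,

$$\gamma\,\mathfrak b_{|M|}[\psi]\le\Big|\int\Sigma_M|f|^2\Big|=|\mathbb E\,\mathfrak a(f,\psi)|\le\Big(c\int w|f|^2\Big)^{1/2}\mathfrak b_{|M|}[\psi]^{1/2}. \tag{4.5}$$

Since $f$ is arbitrary, the upper bound follows.

For positive $M$, (4.4) makes $\psi$ orthogonal in $\mathfrak b_M$ to all functions of mean zero. Hence

$$\int\Sigma_M|f|^2=\min\{\mathfrak b_M[\varphi]:\mathbb E\varphi=f\}. \tag{4.6}$$

By (4.5) and (4.6), $|\Sigma_M|\ge\gamma\Sigma_{|M|}$. It remains to prove the lower bound for positive $M$. For finitely supported coefficients $z_u$, completing squares gives

$$\langle h,(M+A)^{-1}h\rangle\le\int\frac{|h-\sum_uz_uv_u|^2}M+\sum_u|z_u|^2 .$$

Take $z_u=\hat\chi(u)$ with $\hat\chi\in C_c(\mathbb R^2)$. The mean of the right side is

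$$\int\frac{|h-cg\chi|^2}M+c\Big(1+\int\frac wM\Big)\|\chi\|^2 .$$

Such $\chi$ are dense in $L^2$. Minimizing pointwise gives $R_M\le[M+cw/(1+\int w/M)]^{-1}$, as required. ∎

**Solution of (4.1).** Put $\Psi(M)=csw/\Sigma_M$ and $\kappa=\sigma^2/s$. By Lemma 3, $\Psi(M)\ge s$ for positive $M$, and $\Psi(M)\le s+\sigma^2$ if $M\ge s$.

Suppose $M,M'\ge s$ are bounded and $M'\le(1+\eta)M$. Let $\psi$ be the minimizer in (4.6) for $M$, and $\mathcal E$ the minimum. By orthogonality and (4.3),

$$\mathfrak b_M[f-\psi]=c\int w|f|^2-\mathcal E\le\kappa\mathcal E.$$

Using orthogonality once more, for real $t$,

$$\mathfrak b_{M'}[t\psi+(1-t)f]\le\mathcal E\,\big(1+\kappa(1-t)^2+\eta t^2\big).$$

The choice $t=\kappa/(\kappa+\eta)$ gives

$$\Sigma_{M'}\le(1+\eta')\Sigma_M,\qquad \frac1{\eta'}=\frac1\eta+\frac1\kappa .$$

Thus $\Psi$ is continuous, and after $j$ iterations any two starting functions agree within a factor $1+\kappa/j$. Applied to $M_0$ and $M_i$, this shows that $(M_j)$ converges uniformly to a solution. Applied to two solutions, it gives uniqueness.

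**Adding a point.** For any positive $M$ with $M$ and $1/M$ bounded, set

$$X=\langle g,(M+A)^{-1}g\rangle,\qquad q=\frac1{1+X},\qquad\zeta=q\,(M+A)^{-1}g.$$

We claim that

$$1-\mathbb Eq=\frac1c\int_D\frac{\Sigma_M}{M+\Sigma_M}\,dp,\qquad c\,\mathbb E|\zeta(p)|^2\le\frac{\Sigma_M}{(M+\Sigma_M)^2}. \tag{4.7}$$

We use Mecke's formula [10], $\mathbb E\sum_{u\in\Xi}G(u,\Xi)=c\int\mathbb E\,G(u,\Xi\cup\{u\})\,du$. After $u$ is added, the vector $(M+A)^{-1}v_u$ has the law of $e^{2\pi iu\cdot p}\zeta$, by stationarity and the rank one resolvent formula. Take bounded $h\in L^2(D)$ and $\psi=(M+A)^{-1}h$. Mecke's formula and Plancherel's theorem give

$$\mathbb E\,\mathfrak a(h,\psi)=c\int g\,\mathbb E\bar\zeta\,|h|^2,\qquad\mathbb E\,\mathfrak a[\psi]=c\int\mathbb E|\zeta|^2\,|h|^2 .$$

The first left side equals $\int(1-MR_M)|h|^2$. So $1-MR_M=cg\,\mathbb E\bar\zeta$, and integrating over $D$ gives the identity in (4.7). The second left side is at most $\mathfrak b_M[\psi]=\int\Sigma_MR_M^2|h|^2$, which gives the inequality.

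For the solution of (4.1), the right side of (4.2) is therefore $\mathbb Eq$.

**Analyticity.** Run the iteration for complex $s$ with $\arg s=\theta\in[0,\pi)$, and symmetrically in the lower half plane. By Lemma 3 and induction, $0\le\arg M_j\le\theta$, and for each $j$ both $M_j$ and $1/M_j$ are bounded locally uniformly in $s$.

Each $M_j$ is a holomorphic $L^\infty$-valued function on $\mathbb C\setminus(-\infty,0]$. Indeed, if $M_j$ is holomorphic, so are $R_{M_j}$ and $\Sigma_{M_j}$. The quotient $\Sigma_{M_j}/w$ is locally bounded by (4.3) and holomorphic on every set $\{w>\epsilon\}$, hence holomorphic.

The corresponding $X_j$ has argument in $[-\theta,0]$, so $|1+X_j|\ge\gamma$. Thus

$$\Phi_j(s)=\mathbb E\,\frac1{s(1+X_j)}$$

is holomorphic on the cut plane and positive for $s>0$, and its imaginary part is nonpositive in the upper half plane. These properties characterize Stieltjes functions [11], those of the form $\mathrm{const}+\int_{[0,\infty)}d\nu_j(t)/(s+t)$ with a nonnegative constant and $\nu_j\ge0$.

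For $s>0$ we have $0\le X_j\le\sigma^2/s$, so $1/(s+\sigma^2)\le\Phi_j\le1/s$. The constant therefore vanishes and $\nu_j$ has mass one. Let $j\to\infty$. Helly's theorem and the same bounds give a probability measure $\nu$ on $[0,\infty)$ such that

$$1-\int_D\frac{sw}{M^2+csw}\,dp=\int\frac s{s+t}\,d\nu(t),\qquad s>0. \tag{4.8}$$

**Expansion at large $s$.** Let $\phi=w/M$ and $\tilde A=M^{-1/2}AM^{-1/2}$, so that $MR_M=\mathbb E(1+\tilde A)^{-1}$. Retain each point $u$ with probability $e^{-\pi|u|^2/L^2}$, coupling these choices monotonically in $L$. The resulting finite rank operators $\tilde A_L$ increase to $\tilde A$ as forms, so their resolvents converge strongly.

The moment $\mathbb E\langle f,\tilde A_L^\ell f\rangle$ is a sum of diagrams in which the constraints (2.3) are imposed by Gaussian approximate identities. Fix the left sides of (2.3), and integrate over $p_0$ and the free momenta. Since $\phi\in L^1\cap L^\infty$, the result is a bounded function of those left sides, and it is continuous by continuity of translations. Hence

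$$\mathbb E\langle f,\tilde A_L^\ell f\rangle\longrightarrow\sum_Pc^{|P|}\int|f|^2\phi\,J_P[\phi],$$

with $P$ running over partitions of $\ell$ sites.

Now use $|(1+y)^{-1}-\sum_{\ell<n}(-y)^\ell|\le y^n$ for $y\ge0$, together with (2.4) and $M\ge s$. It follows that $(1-MR_M)/\phi$ differs from the terms of $T[-\phi]$ with $\ell<n$ by $O(s^{1-n})$, uniformly in $p$. By (2.5), $\Sigma_M/w=S[-\phi]$ to all orders in the same sense.

Put $Y=cs/M$ and $\tau=-1/(cs)$. Equation (4.1) becomes

$$Y=S[\tau wY] \tag{4.9}$$

to all orders. This equation determines a unique formal series $c+O(\tau)$ recursively. By induction on the order, that series is the asymptotic expansion of $Y$ in $L^\infty$.

It remains to find (4.9) in the magnetic problem. Let $Z$ be the formal sum of $c^{|P|}J_P[\sqrt\tau g]$ over admissible irreducible partitions. A gap with $j$ pieces contributes $(\sqrt\tau g)^{j+1}Z^j$, and exactly the odd $j$ are allowed. Thus

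$$Z=K\Big[\frac{\tau wZ}{1-\tau wZ^2}\Big].$$

This is the second equation of (2.5) with $\phi=\tau wZ$. For a given $\phi=O(\tau)$ that equation has a unique formal solution. So $Z=S[\tau wZ]$, and $Z$ is the series of $Y$.

Finally, the partitions in (3.2) are concatenations of an even number of irreducible pieces, so

$$\sum_{n\ge1}m_{2n}\Big(-\frac1s\Big)^n=\frac1c\int\frac{\tau wZ^2}{1-\tau wZ^2}\,dp .$$

Since $\tau wY^2=-csw/M^2$, the left side of (4.8) has the asymptotic expansion $1+\sum_{n\ge1}m_{2n}(-1/s)^n$. Subtracting successive terms and using monotone convergence gives $\int t^nd\nu=m_{2n}$ for every $n$. As $\mu_c$ is determined by its moments, $\nu$ is the law of $E^2$ under $\mu_c$. This proves Theorem 2. ∎

## V. Zero Modes

A heuristic count explains the parameter $c$. Suppose that hopping is possible only up to a distance $R_0$. The $n$th Landau level has cyclotron diameter about $2\sqrt{2n/B}$, and should take part only if this is less than $R_0$. Each level holds $B/2\pi$ states per unit area, so there are $B^2R_0^2/(16\pi\rho)=|D|/c$ active states per point. If this is less than one, the remaining states should have zero energy. We now prove that the count is exact, for any shape of $D$.

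**Theorem 3.** *For real even $g\in L^2$ and $0<c<\infty$,*

$$\mu_c(\{0\})=\max\big(0,\;1-|D|/c\big).$$

*Proof.* The mass at zero is the limit of the left side of (4.2) as $s\downarrow0$. Take $g$ bounded first. The integrand on the right of (4.2) is at most $1/c$, so

$$\int\frac s{s+E^2}\,d\mu_c\ge1-\frac{|D|}c. \tag{5.1}$$

For the opposite bound, fix $\epsilon>0$ and a bounded set $U\subset D$ of positive area. Let $A_U$ be the operator on $L^2(U)$ built from $g_U=g1_U$. Set

$$X'=\langle g_U,(\epsilon+A_U)^{-1}g_U\rangle=\sup_{\varphi\in L^2(U)}\frac{|\langle\varphi,g\rangle|^2}{\epsilon\|\varphi\|^2+\mathfrak a[\varphi]},\qquad q'_\epsilon=\frac1{1+X'}.$$

Let $q$ and $\zeta$ belong to the solution of (4.1). For $\varphi$ in the form domain,

$$q\langle\varphi,g\rangle=\langle\varphi,M\zeta\rangle+\mathfrak a(\varphi,\zeta),$$

and $\mathfrak a[\zeta]\le q^2X=q-q^2$. With $\Delta=\int_U|M\zeta|^2$, the Cauchy–Schwarz inequality gives $q^2X'\le\Delta/\epsilon+q-q^2$. Hence $q^2\le qq'_\epsilon+\Delta/\epsilon$, and so $q\le q'_\epsilon+\sqrt{\Delta/\epsilon}$.

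The self-consistency condition makes $\Delta$ small. By (4.7) and (4.1),

$$\mathbb E|M\zeta|^2\le\frac{M^2\Sigma_M}{c(M+\Sigma_M)^2}\le\frac{\sqrt{M\Sigma_M}}{2c}=\frac{|g|}2\sqrt{\frac sc}.$$

Therefore

$$\int\frac s{s+E^2}\,d\mu_c=\mathbb Eq\le\mathbb Eq'_\epsilon+\Big(\frac1{2\epsilon}\sqrt{\frac sc}\int_U|g|\Big)^{1/2}. \tag{5.2}$$

The right side depends only on $g_U$. Truncating $g$ and using (2.2), we see that (5.1) and (5.2) hold for all $g\in L^2$, provided $g$ is bounded on $U$. Letting $s\downarrow0$ gives $\mu_c(\{0\})\le\mathbb Eq'_\epsilon$.

The limit $\epsilon\downarrow0$ is a question about completeness of random exponentials, of the kind studied in Ref. [12]. We prove the statement we need. Let $\Pi$ be the projection onto $\ker A_U$. By ergodicity, the event $\Pi=0$ has probability zero or one.

If $\Pi=0$ almost surely, apply (4.7) to $g_U$ and $M=\epsilon$:

$$1-\mathbb Eq'_\epsilon=\frac1c\Big(|U|-\mathbb E\langle1_U,\epsilon(\epsilon+A_U)^{-1}1_U\rangle\Big)\longrightarrow\frac{|U|}c .$$

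Otherwise there is almost surely a nonzero $\varphi\in\ker A_U$. The function $u\mapsto\langle v_u,\varphi\rangle$ is the Fourier transform of a nonzero integrable function of bounded support. It is real analytic, and so is nonzero for almost every $u$. Thus $\Pi(1_Uv_u)\neq0$ for almost every $u$. By Fubini's theorem and stationarity, $\Pi g_U\ne0$ almost surely. Then $X'\ge\|\Pi g_U\|^2/\epsilon\to\infty$, and $\mathbb Eq'_\epsilon\to0$.

In both cases $\mu_c(\{0\})\le\max(0,1-|U|/c)$. Let $U$ increase to $D$. ∎

The Gaussian and Yukawa functions of Ref. [4] have $|D|=\infty$, so their limit laws have no atom at zero. Suppose instead that $D$ is a disc containing on average $z$ points and threaded by $n_\phi$ flux quanta. Then $|D|/c=n_\phi^2/(4z)$. In the scaling limit the zero modes disappear exactly at $n_\phi=2\sqrt z$, whatever the profile of $g$ inside the disc.

## VI. Spectral Tails

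In zero field, Ref. [4] attributes the tail to clusters of $k$ points, which have energy proportional to $k$ and probability about $e^{-k\log k}$. The same heuristic can be adapted here. A cluster must now have size of order $1/B$ for its members to see the same phases. It then couples coherently to the surrounding points, like the center of a star, and produces a pair of scaled energies $\pm\sigma\sqrt k$. This suggests the following result.

**Theorem 4.** *For real, even, bounded $g\in L^2$ and $0<c<\infty$,*

$$\log\mu_c\big([E,\infty)\big)\sim-\frac{E^2}{\sigma^2}\log\frac{E^2}{\sigma^2}\qquad(E\to\infty).$$

*Proof.* If $N$ is a Poisson variable of any fixed positive mean, Stirling's formula shows that the $L^n$ norms of $N$ and $1+N$ are both asymptotic to $n/(e\log n)$. We first prove that

$$m_{2n}^{1/n}\sim\frac{\sigma^2n}{e\log n}. \tag{6.1}$$

For the lower bound, all terms of (3.2) are nonnegative. Keep those in which every even site is a singleton. The odd sites then carry an arbitrary partition $P'$, so

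$$m_{2n}\ge\sum_{P'}c^{|P'|-1}\int w\,J_{P'}[w]\,dp .$$

For smooth $g$ the right side is $\lim_{V\to\infty}(cV)^{-1}\mathbb E\operatorname{tr}\Gamma^n$. Here $\Gamma$ is the positive semidefinite matrix $\hat w(u-u')$, diagonal included, on the points of $\Xi$ in a square of area $V$.

Divide the square into cells of side $\delta$, so small that $w_\delta=\min_{|u|\le2\delta}\hat w(u)$ is positive. The normalized indicators of the nonempty cells are orthonormal. Applying Jensen's inequality to each gives $\operatorname{tr}\Gamma^n\ge\sum_{\rm cells}(w_\delta N_{\rm cell})^n$. Hence

$$m_{2n}\ge\frac{w_\delta^n}{c\delta^2}\,\mathbb EN^n,\qquad N\sim\text{Poisson}(c\delta^2).$$

This extends to bounded $g$ by the approximation in the proof of Theorem 1, under which $\hat w$ converges uniformly. Since $w_\delta\to\sigma^2$ as $\delta\to0$, the lower bound in (6.1) follows.

For the upper bound, let $N$ be Poisson with mean $\lambda=c\|g\|_\infty^2/\sigma^2$, and put $b_j=\mathbb E(1+N)^j$. This equals the sum of $\lambda^{|P|-1}$ over all partitions of $j+1$ objects. By (3.1), a term of (3.2) is at most $\sigma^{2n}\lambda^{|P|-n-1}$. Each admissible partition refines a tree partition, and a rooted plane tree is determined by its degrees $j_0+1,\dots,j_n+1$ in depth-first order. So for any $y>0$,

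$$\frac{m_{2n}}{\sigma^{2n}}\le\sum_{j_0+\dots+j_n=n-1}b_{j_0}\cdots b_{j_n}\le y^{n-1}\Big(\sum_{j=0}^nb_jy^{-j}\Big)^{n+1}.$$

Take $y=(1+\epsilon)b_n^{1/n}$. Then $b_jy^{-j}\le(1+\epsilon)^{-j}$ for $j\le n$, and each term with fixed $j\ge1$ tends to zero. The last sum tends to one by dominated convergence. This proves (6.1).

We pass from moments to tails by the Gärtner–Ellis tilting argument. Let $\xi=E^2/\sigma^2$, with $E$ distributed according to $\mu_c$, and put $L=t\log t$. By monotonicity of norms, (6.1) extends to real exponents. For each $\theta>0$ it gives

$$\frac1L\log\mathbb E\,(\xi/t)^{\theta L}\longrightarrow\Lambda(\theta)=\theta\log\theta-\theta\qquad(t\to\infty).$$

Markov's inequality at $\theta=1$ yields $\limsup L^{-1}\log\mathbb P(\xi\ge t)\le-1$.

Now fix $\theta>1$ and tilt the law by $\xi^{\theta L}$. Markov's inequality at exponents on either side of $\theta$ shows that, under the tilted law, $\log(\xi/t)$ converges in probability to $\Lambda'(\theta)=\log\theta>0$. Undoing the tilt,

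$$\liminf L^{-1}\log\mathbb P(\xi\ge t)\ge\Lambda(\theta)-\theta\log\theta=-\theta .$$

Let $\theta\downarrow1$ and use the symmetry of $\mu_c$. ∎

The leading exponent does not depend on $c$. Thus for bounded $g$ the sharp edge of the semicircle is lost at every $c>0$, however small.
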